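\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Bd}{\mathcal{B}}
\newcommand{\pr}{\mathfrak{p}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Discounting on Graphs across Several Time Scales:\\
Two Are Decidable, Four Are Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-level discounted objective, time advances only when the play visits
a designated set of states. We study sums of such objectives, each with its
own set and its own discount factor, on finite graphs with one player, no
probabilistic states, and rational data. For two time scales we show that the
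value is either rational or transcendental. Both cases occur, so the ordered
field property fails, and optimal play may need infinite memory. We show that
the value can nevertheless be compared exactly with a given rational number,
whatever the two discount factors are. For four time scales this comparison
is undecidable, even if all discount factors are equal. For three time scales
it is undecidable whether the value is rational.
\end{abstract}

\section{Introduction}

A discounted objective presupposes a clock, and in the classical
model~\cite{Sha53} the clock ticks at every move. Chatterjee and
Majumdar~\cite{CM10} observed that decisions are often made on one time scale
and paid for on another. In their two-level discounted games the clock ticks
only at \emph{upper level} states. They showed that the classical theory
survives: pure memoryless strategies are optimal, rational data give rational
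values, and the value can be compared exactly with a rational number.

In that model only one time scale carries rewards, so there is no trade-off
between scales. Such trade-offs are common. Consider a plant where the yield
of a machine decays with every use, while the worth of a contract decays with
every billing period. The operator decides how many uses fall into each
period. She thereby controls the relative speed of two clocks, and so the
relative weight of the two kinds of future reward. Her payoff is a sum of two
two-level discounted objectives. We ask whether such sums can be optimized
exactly, in the basic case of one player moving on a finite graph.

If all clocks tick at every move, then the largest discount factor eventually
dominates and optimal strategies are eventually
memoryless~\cite{FS94,CFW13}. Boker and Hefetz~\cite{BH23} use a similar
dominance to compare a nondeterministic and a deterministic discounted-sum
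automaton with one discount factor each. They also show that this comparison
is undecidable when the factors may vary from transition to transition; their
reduction uses the nondeterminism as an adversary. In our setting there is no
adversary, and there is also no dominance, since the clocks can overtake each
other forever.

Our main result is that for two time scales with rational data, comparing the
value of a graph with a rational number is decidable
(Theorem~\ref{thm:dec}). This holds although the properties that give
decidability in~\cite{CM10} fail: a graph with four states has a
transcendental value and no ultimately periodic optimal play
(Corollary~\ref{cor:ex}). Their place is taken by a dichotomy. The value is
either transcendental, or it is rational and has a finite certificate. As an
application, we can compare two deterministic discounted-sum automata with
varying discount factors, provided that the factors of each automaton are
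powers of a single rational. For four time scales the comparison with a
rational is undecidable (Theorem~\ref{thm:undec}).

The proof of the dichotomy has a combinatorial part and an arithmetic part.
We first show that if neither clock comes to dominate, then optimal play can
be steered by a finite automaton that reads an irrational rotation. We then
show that the resulting payoff is transcendental. For series read directly
off a rotation, transcendence is due to Loxton and van der
Poorten~\cite{LP77}, Bugeaud and Laurent~\cite{BL23}, and Luca, Ouaknine and
Worrell~\cite{LOW22}; the last paper also uses transcendence to make a
numerical comparison terminate. Our series involve an automaton and two
bases. We treat them with an auxiliary polynomial in the style of Mahler's
method, following ideas of Corvaja and Zannier~\cite{CZ02} and Adamczewski
and Faverjon~\cite{AF23}, and we use the convexity of the value to rule out
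cancellation.

\section{Definitions}

\noindent{\bf Graphs and plays.}
We consider finite directed graphs $(S,E)$ in which every state has a
successor. A \emph{play} is an infinite path. A \emph{walk} with $k$ steps
from $s$ to $s'$ is a sequence $\gamma=s_0\cdots s_{k-1}$ such that
$\gamma s'$ is a path that starts in $s$. A \emph{cycle} is a nonempty walk
from a state to itself. With one player, pure strategies correspond to plays,
and pure finite-memory strategies to ultimately periodic plays.

\head{Time scales and values.}
A \emph{time scale}, or \emph{clock}, consists of a set $S_i\subseteq S$ of
upper level states, a reward function $r_i:S_i\to\Q$, and a rational discount
factor $\beta_i\in(0,1)$. The clock \emph{ticks} at every visit to $S_i$. If
$t_0,t_1,\ldots$ are the successive visits of a play $\pi$ to $S_i$ (finitely
or infinitely many), then
\[
P_i(\pi)=\sum_k \beta_i^k\, r_i(t_k).
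\]
Up to a constant factor this is the objective of~\cite{CM10}, except that we
allow rewards of any sign. Given $d$ time scales, the \emph{payoff} of $\pi$
is $P_1(\pi)+\dots+P_d(\pi)$. The \emph{value} $\val(s)$ is the supremum of
the payoffs of the plays from $s$. If every clock ticks on every cycle, then
the payoff is continuous and the supremum is attained. The \emph{value
problem} asks, given also $q\in\Q$ and
${\bowtie}\in\{<,\le,=,\ge,>\}$, whether $\val(s)\bowtie q$.

States at which no clock ticks can be bypassed. Finite paths through them
become edges, and infinite paths through them become edges to an absorbing
state with reward $0$. For $d=1$ this leaves an ordinary discounted problem,
so we have the following classical result.

\begin{theorem}[One time scale~\cite{Sha53,CM10}]\label{thm:one}
For $d=1$ the value is rational, computable, and attained by an ultimately
periodic play.
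\end{theorem}

\head{Arithmetic tools.}
Let $\mathrm{H}$ be the absolute multiplicative Weil height. A nonzero
element $\xi$ of a number field of degree $k$ satisfies
$\mathrm{H}(\xi)^{-k}\le|\xi|\le \mathrm{H}(\xi)^k$. If a rational polynomial
$G$ has degree at most $D$ in each variable, then
$\mathrm{H}(G(\xi_1,\dots,\xi_m))\le C_G\prod_i \mathrm{H}(\xi_i)^D$.
Given a scale $N_n\to\infty$, we call a sequence \emph{moderate} if it lies
in a fixed number field and has height $e^{O(N_n)}$. We call it
\emph{negligible} if it is $O(e^{-\ell N_n})$ for every $\ell$. A sequence
that is both is eventually zero.

\begin{theorem}[Unit equations~\cite{ESS02}]\label{thm:unit}
Let $\Gamma$ be a finitely generated subgroup of $\Q^*$ and let
$c_1,\dots,c_k\in\Q^*$. Up to a common factor, the equation
$\sum_i c_iu_i=0$ has finitely many solutions in $\Gamma^k$ in which no
proper nonempty subsum vanishes.
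\end{theorem}

\section{Strategies and Values for Two Time Scales}

In this section $d=2$, $\alpha=\beta_1$ and $\beta=\beta_2$. We may assume
that $S_1$ and $S_2$ partition $S$. To achieve this, add a new initial state
in $S_1$ with reward $0$ and divide $r_1$ by $\alpha$, split each state of
$S_1\cap S_2$ into two consecutive states, and bypass the states outside
$S_1\cup S_2$. The set of pairs $P(\pi)=(P_1(\pi),P_2(\pi))$ of plays from
the initial state $s_0$ does not change.

\head{Weights and tight runs.}
Let $e_1,e_2$ be the unit vectors. For $s\in S_i$, let $D_s$ be the diagonal
matrix that multiplies coordinate $i$ by $\beta_i$, and let
$f_s(p)=r_i(s)e_i+D_sp$. For a walk $\gamma$, let $D_\gamma$ and $f_\gamma$
be the compositions along $\gamma$, so that
$P(\gamma\pi)=f_\gamma(P(\pi))$. Let $K_s$ be the closed convex hull of the
pairs $P(\pi)$ of the plays from $s$. For a \emph{weight} $w=(x,y)\ge0$ put
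\[
V_s(w)=\max_{p\in K_s}w\cdot p .
\]
The function $V_s$ is continuous, convex and positively homogeneous, and
$\val(s)=V_s(1,1)$. For a walk $\gamma$ from $s$ to $s'$ we have
$f_\gamma(K_{s'})\subseteq K_s$, and hence
\begin{equation}\label{eq:bell}
V_s(w)\ \ge\ w\cdot f_\gamma(0)+V_{s'}(D_\gamma w).
\end{equation}
A \emph{configuration} is a pair $(s,w)$ with $x,y>0$, and $\gamma$ leads
from $(s,w)$ to $(s',D_\gamma w)$. The walk is \emph{tight} if equality holds
in~\eqref{eq:bell}; equivalently, each of its steps is tight. Every
configuration has a tight step. A \emph{tight run} is an infinite sequence of
configurations $(s_t,w_t)$ linked by tight steps. If $w_t\to0$, then the
underlying play $\pi$ satisfies $w_0\cdot P(\pi)=V_{s_0}(w_0)$.

The \emph{corner} $c^i_s$ is the point of $K_s$ that maximizes first
coordinate $i$ and then the other coordinate. A configuration $(s,w)$ is
\emph{terminal} if $V_s(w)=w\cdot c^i_s$ for some $i$.

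\head{Folds.}
Consider times $t<t'$ of a tight run with $s_t=s_{t'}=s$, and let $\gamma$ be
the cycle between them. Let $\lambda<1$ be the smaller diagonal entry of
$D_\gamma$. Then
\begin{equation}\label{eq:split}
w_{t'}=\lambda w_t+w^\circ ,
\end{equation}
where $w^\circ\ge0$ is zero or lies on the axis of the larger entry. We call
$(t,t')$ a \emph{fold} if some $p\in K_s$ satisfies
\[
f_\gamma(p)=p,\qquad V_s(w_t)=w_t\cdot p,\qquad V_s(w^\circ)=w^\circ\cdot p .
\]
Convexity always gives $V_s(w_{t'})\le\lambda V_s(w_t)+V_s(w^\circ)$, and at
a fold equality holds. Our goal is to show that if the value is algebraic,
then every tight run has a fold. We begin with three special cases.

\begin{lemma}\label{lem:fold}
A tight run has a fold in each of the following cases.
\begin{enumerate}
\item[(a)] Two of its configurations have the same state and proportional
weights.
\item[(b)] Two of its configurations have the same state $s$, and their
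weights are not proportional and lie in the interior of a convex cone on
which $V_s$ is linear. In this case both lie in the interior of the set of
terminal configurations.
\item[(c)] The sequence $\log(y_t/x_t)$ is unbounded.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Here $D_\gamma=\lambda I$ and $w^\circ=0$. Tightness gives
$V_s(w_t)=w_t\cdot f_\gamma(0)+\lambda V_s(w_t)$, so $p=P(\gamma^\omega)$
works.

(b) Let $p\in K_s$ be a maximizer at $w_t$. Since $w_t$ is interior to the
cone, $p$ is the only maximizer at $w_t$, and $V_s(w)=w\cdot p$ on the cone.
By tightness $f_\gamma(p)$ is also a maximizer at $w_t$, so $f_\gamma(p)=p$.
Let $I$ be the closed cone $\{w\ge0: V_s(w)=w\cdot p\}$. For $w\in I$,
\[
w\cdot p\ \ge\ w\cdot f_\gamma(0)+V_s(D_\gamma w)\ \ge\ w\cdot f_\gamma(p)=w\cdot p ,
\]
so $D_\gamma I\subseteq I$. The directions of $D_\gamma^nw_t$ converge to the
axis $e_i$ of $w^\circ$. Hence $e_i\in I$, and we have a fold. Moreover $p$
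is a maximizer both at $e_i$ and at a positive weight, so $p=c^i_s$. This
gives the last claim.

(c) Put $z_t=y_t/x_t$. By symmetry, assume $\liminf z_t=0$. As
$z\downarrow0$, the support function of a compact set with first corner $c$
takes the value $(1,z)\cdot c+o(z)$ at $(1,z)$. Apply this to $K_s$ and to
$f_s(K_{s'})$. We obtain $\zeta\in(0,z_0)$ such that every step from $s$ to
$s'$ that is tight at a ratio $z<\zeta$ satisfies $f_s(c^1_{s'})=c^1_s$.

The ratio changes by a bounded factor in each step. So some stretch of the
run on which $z_t<\zeta$ contains more than $|S|$ successive record minima.
It therefore contains $t<t'$ with the same state $s$ and $z_{t'}<z_t$, and
hence $y_{t'}<y_t$. For $p=c^1_s$ we have $f_\gamma(p)=p$. Put
$g(z)=V_s(1,z)-(1,z)\cdot p$. By tightness, $V_s(w)-w\cdot p$ is the same at
$w_t$ and $w_{t'}$, that is,
\[
y_t\,g(z_t)/z_t=y_{t'}\,g(z_{t'})/z_{t'} .
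\]
Since $g$ is convex and nonnegative with $g(0)=0$, the function $g(z)/z$ is
nondecreasing. Thus $g(z_t)=0$. As $w^\circ$ is a multiple of $e_1$, we have
a fold.
\end{proof}

\head{Bounded runs.}
If $\alpha$ and $\beta$ are multiplicatively dependent, then a bounded
sequence $\log(y_t/x_t)$ takes finitely many values, so (a) or (c) always
applies. Until Lemma~\ref{lem:all} we assume that they are independent. Then
$\tau=\log\alpha/\log(\alpha\beta)\in(0,1)$ is irrational.

Put $\Lambda=1/(\alpha\beta)$ and $\rho=\log_\Lambda(y/x)$. Whether a step is
tight, and whether a configuration is terminal, depend only on the
\emph{node} $(s,\rho)$. A tick of the first clock adds $\tau$ to $\rho$, and
a tick of the second adds $\tau-1$. So the \emph{phase} $\rho\bmod 1$ is
rotated by $\tau$ at every step, whatever the player does. We write
$(s,\rho)+\delta$ for $(s,\rho+\delta)$.

Fix $R>0$. Let $\Bd$ be the set of nodes from which some tight run stays in
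$|\rho|\le R$. It is closed, by compactness of the set of plays, and each of
its nodes has a tight step into $\Bd$. Let $\Bd_\theta$ be the finite set of
its nodes of phase $\theta$. For a short interval $J$ and $\delta\in J$, let
$T(\delta)$ be the least $T\ge1$ such that $\delta+T\tau$ is congruent
modulo $1$ to a point of $J$, and call that point $\delta'$.

\begin{lemma}\label{lem:struct}
There are a phase $\theta$, an integer $L$, an interval
$J=[-\epsilon,\epsilon)$, and a finite, possibly empty, set
$\Omega=\{\nu_1,\dots,\nu_k\}$ of nodes of equal phase such that:
\begin{enumerate}
\item[(i)] For $\delta\in J$, from every node of $\Bd_{\theta+\delta}$ a
tight walk with at most $L$ steps leads to a terminal node or to
$\Omega+\delta$.
\item[(ii)] For $\delta\in J$, no node of $\Omega+\delta$ is interior to the
set of terminal nodes.
\item[(iii)] $J$ is a finite disjoint union of intervals with the following
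property. For each of these intervals and each $i$ there are a walk and an
index $i'$ such that, for all $\delta$ in the interval, the walk has
$T(\delta)$ steps and is a tight walk from $\nu_i+\delta$ to
$\nu_{i'}+\delta'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the sets of all $\rho$ for which a given state gives a node of
$\Bd$, or gives a terminal node, or for which a given step is tight. These
are finitely many closed sets, and their boundaries are nowhere dense. Call
$\theta$ \emph{generic} if $\theta+\Z+\tau\Z$ avoids these boundaries. By
Baire's theorem, generic phases are dense.

A \emph{schedule} of length $L$ at $\theta$ assigns to each node of
$\Bd_\theta$ a tight walk inside $\Bd$. The walk either has $L$ steps, or is
\emph{stopped} at a terminal node after at most $L$ steps. The \emph{image}
of the schedule is the set of endpoints of the walks that are not stopped.
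Among all schedules of all lengths at generic phases, choose one whose image
$\Omega$ has the least size $k$. Let $\theta$ be its phase and $L$ its
length. Choose $\epsilon$ so small that for all $\delta\in J$ we have
$T(\delta)>L$ and $\Bd_{\theta+\delta}=\Bd_\theta+\delta$, and the translate
of the schedule by $\delta$ is a schedule. This is possible because $\theta$
is generic, and it gives~(i). If $\theta+\delta$ is generic, then by
minimality no node of $\Omega+\delta$ is terminal. This gives~(ii).

A \emph{linkage} at $\delta$ consists of walks $\gamma_1,\dots,\gamma_k$ with
$T(\delta)$ steps, not necessarily tight, that lead from $\Omega+\delta$
bijectively onto $\Omega+\delta'$. We claim that a tight linkage exists if
$\theta+\delta$ is generic. Run the schedule translated by $\delta$, continue
from each node of $\Omega+\delta$ with $T(\delta)-L$ tight steps inside
$\Bd$, and then run the schedule translated by $\delta'$. The result is a
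schedule whose image lies in $\Omega+\delta'$. By minimality the image is all
of $\Omega+\delta'$, so the last $T(\delta)$ steps form a tight linkage.

Normalize weights by
$\hat w(\rho)=(\Lambda^{-\tau\rho},\Lambda^{(1-\tau)\rho})$, and put
$v(s,\rho)=V_s(\hat w(\rho))$. A step of either clock from $\rho$ to $\rho'$
sends $\hat w(\rho)$ to $\mu\,\hat w(\rho')$, with the same factor
$\mu=\alpha^{1-\tau}=\beta^\tau$. Write $\rho_i$ for the second component of
$\nu_i$. Summing~\eqref{eq:bell} over a linkage gives
\[
\sum_i v(\nu_i+\delta)-\mu^{T(\delta)}\sum_i v(\nu_i+\delta')
\ \ge\ \sum_i\hat w(\rho_i+\delta)\cdot f_{\gamma_i}(0),
\]
with equality exactly when the linkage is tight. The left side does not
depend on the linkage. So if $\theta+\delta$ is generic, then \emph{every}
linkage that maximizes the right side is tight.

The function $T$ is bounded, so $J$ splits into finitely many intervals
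$[\cdot,\cdot)$ on which $T(\delta)$ and $\delta'-\delta$ are constant. On
each of them the finite set of linkages is fixed. For each linkage the right
side has the form $A\Lambda^{-\tau\delta}+A'\Lambda^{(1-\tau)\delta}$, and
two distinct such functions agree at most once. After a further finite
subdivision into intervals $[\cdot,\cdot)$, one linkage is a maximizer on
each interval. It is tight on a dense subset of the interval, and so by
continuity on all of it. This gives~(iii).
\end{proof}

\head{Two lemmas on power series.}
We will show that the walks in~(iii) produce transcendental payoffs. The
first lemma says that a very good numerical relation between power series
must be trivial.

\begin{lemma}\label{lem:aux}
Let $F_1,\dots,F_m\in\Q[[Z]]$, where $Z=(Z_1,\dots,Z_4)$, converge near $0$
and be linearly independent over $\Q(Z)$. Assume that $\Q(Z)$ is
algebraically closed in $\F=\Q(Z,F_1,\dots,F_m)$. Let $Z^{(n)}\in\Q^4$ and
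$\xi^{(n)}\in\C^m$ be moderate. Assume that $\|Z^{(n)}\|\le e^{-cN_n}$ for
some $c>0$, and that no nonzero rational polynomial vanishes at $Z^{(n)}$ for
infinitely many $n$. If $\sum_i\xi^{(n)}_iF_i(Z^{(n)})$ is negligible, then
$\xi^{(n)}=0$ for infinitely many $n$.
\end{lemma}
\begin{proof}
Fix a nonprincipal ultrafilter, and let ``almost all'' refer to it. Let
$\pr\subseteq\Q[Z,\Xi]$, where $\Xi=(\Xi_1,\dots,\Xi_m)$, consist of the
polynomials that vanish at $(Z^{(n)},\xi^{(n)})$ for almost all $n$. It is a
prime ideal and $\pr\cap\Q[Z]=0$. Hence $\mathcal R=\Q(Z)[\Xi]/(\pr)$ is a
domain. By assumption $\F/\Q(Z)$ is a regular extension, so
$\F\otimes_{\Q(Z)}\mathcal R$ is also a domain~\cite[VIII, \S4]{Lan02}. Put
$\Phi=\sum_iF_i\Xi_i$. If $\Phi=0$ in this domain, then linear independence
gives $\Xi_i\in\pr$ for all $i$, and we are done. Suppose that $\Phi\ne0$.

Let $\Xi'$ be a set of $e\ge0$ of the variables $\Xi_i$ that forms a
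transcendence basis of $\mathcal R$ over $\Q(Z)$. Then $\Phi$ satisfies a
polynomial equation over $\F[\Xi']$. Since we are in a domain, we can take
its constant term $H$ to be nonzero, and $\Phi$ divides $H$. After clearing
denominators, $H$ is a nonzero element of $\Q[Z,F_1,\dots,F_m][\Xi']$ that
lies in the ideal of $\Q[Z,F_1,\dots,F_m][\Xi]$ generated by $\Phi$ and
$\pr$. Hence $H(Z^{(n)},\xi^{(n)})$ is negligible along a set of almost
all~$n$.

Let $h$ be the degree of $H$ in $\Xi'$, and let $o$ be its order of vanishing
in $Z$. Let $W(T,D)$ be the space of rational polynomials of degree less than
$T$ in $Z$ and at most $D$ in $\Xi'$. Its dimension is
$\binom{T+3}{4}\binom{D+e}{e}$. Fix an integer $K\ge1$. Multiplication by
$H$, followed by truncation in $Z$, maps $W(KD-o,D-h)$ injectively into
$W(KD,D)$. As $D\to\infty$, the image has codimension $O(D^{e+3})$, while the
dimension of $W(D,D)$ has order $D^{e+4}$. So for some $D$ there are a
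nonzero $G\in W(D,D)$ and a polynomial $H'$ such that $G-HH'$ vanishes to
order $KD$ in $Z$ and has degree at most $D$ in $\Xi'$.

By the choice of $\Xi'$ we have $G\notin\pr$. The height inequalities now
give, for almost all $n$,
\[
c_1e^{-CDN_n}\ \le\ |G(Z^{(n)},\xi^{(n)})|\ \le\ c_2e^{(C-cK)DN_n},
\]
where $c_1,c_2>0$ do not depend on $n$, and $C$ depends on none of $n,K,D$.
For $K>2C/c$ this is a contradiction.
\end{proof}

The second lemma verifies the hypothesis on $\F$. From now on $Z=(X,Y)$ with
$X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$.

\begin{lemma}\label{lem:reg}
Let $\vartheta\in(0,1)$ be irrational and put
$\mathbf e=(1-\vartheta,\vartheta)$. Let $F_a$ be finitely many power series
in two variables, with coefficients in $\{0,1\}$, whose exponents lie within
bounded distance of the ray $\R_{\ge0}\mathbf e$. Then $\Q(Z)$ is
algebraically closed in the field generated over it by all $F_a(X)$ and
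$F_a(Y)$.
\end{lemma}
\begin{proof}
All these series converge on the connected Reinhardt domain
\[
\mathcal D=\{Z\in(\C^*)^4:\ |X_1|^{1-\vartheta}|X_2|^\vartheta<1,\
|Y_1|^{1-\vartheta}|Y_2|^\vartheta<1\}.
\]
Let $g$ be an element of the field that is algebraic over $\Q(Z)$. After
multiplying it by a polynomial, we may assume that it is integral over
$\Q[Z]$. Then $g$ is meromorphic on $\mathcal D$ and satisfies a bound
$|g|\le C(1+\|Z\|)^B$. So it is holomorphic on $\mathcal D$ and has a Laurent
expansion $\sum_m g_mZ^m$.

The vectors $t=(\log|Z_i|)_i$ with $Z\in\mathcal D$ form a cone. By Cauchy's
estimates, $g_m\ne0$ implies $m\cdot t\le B\|t\|$ for all $t$ in the closure
of this cone. Hence the support of $g$ lies within bounded distance of
$\R_{\ge0}\mathbf e\times\R_{\ge0}\mathbf e$. Since $\vartheta$ is
irrational, there is a real linear form $\psi$ that vanishes on this set and
is injective on $\Z^4$. It is bounded on the support.

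Suppose that the support is infinite. Then the coordinate sum $|m|$ tends to
$+\infty$ on it. The derivation $\partial=\sum_iZ_i\,\partial/\partial Z_i$
preserves the finite extension $\Q(Z,g)$ of $\Q(Z)$. So $g$ satisfies an
equation $\sum_{l\in U}Z^l\chi_l(\partial)g=0$, where $U$ is finite and
nonempty and the $\chi_l$ are nonzero polynomials. Let $l^*$ maximize $\psi$
on $U$. The coefficient of $Z^{m+l^*}$ gives
\[
\chi_{l^*}(|m|)\,g_m=-\sum_{l\ne l^*}\chi_l(|m+l^*-l|)\,g_{m+l^*-l}.
\]
Let $m$ run through distinct points of the support along which $\psi$ tends
to its limit superior on the support. Since $\psi(l^*-l)>0$, the right side
is eventually zero, and the left side is eventually nonzero. This
contradiction shows that $g$ is a Laurent polynomial. Its coefficients are
rational, because it is a quotient of two series with rational coefficients.
\end{proof}

\begin{lemma}\label{lem:trans}
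Let $(s,w)$ be a configuration with rational weight whose node lies in
$\Omega+\delta_0$ for some $\delta_0\in J$. Then $V_s(w)$ is transcendental.
\end{lemma}
\begin{proof}
Suppose that $V_s(w)$ is algebraic. Following the walks of
Lemma~\ref{lem:struct}(iii) forever gives a tight run from $(s,w)$. Along it
$\rho$ is bounded, so its weights tend to $0$.

\smallskip\noindent\emph{Step 1: blocks.}
Let $M_n/N_n$ be the convergents of $\tau=[0;a_1,a_2,\dots]$, and put
$\eta_n=N_n\tau-M_n$. We use $N_n$ as our scale. The $\eta_n$ alternate in
sign, and for $0<j<N_n$ the distance from $j\tau$ to $\Z$ is at least
$|\eta_{n-1}|$. Moreover
\[
\vartheta_n:=|\eta_n/\eta_{n-1}|=[0;a_{n+1},a_{n+2},\dots],\qquad
N_{n-1}/N_n=[0;a_n,\dots,a_1].
\]
For large $n$ the interval $J_n=[\delta_0,\delta_0+|\eta_{n-1}|)$ lies in
$J$. For $\delta\in J_n$, exactly one of $\delta+\eta_n$ and
$\delta+\eta_n+\eta_{n-1}$ lies in $J_n$. Accordingly we cut the run into
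\emph{short} blocks of $N_n$ steps and \emph{long} blocks of $N_n+N_{n-1}$
steps, each starting at a node $\nu_i+\delta$ with $\delta\in J_n$. The
number of long blocks among the first $j$ differs from $j\vartheta_n$ by less
than $1$.

For each endpoint $\delta^*$ of the partition in~(iii), at most two indices
$0\le j<2N_n$ satisfy $\delta^*-j\tau\in J_n$ modulo $1$. So $J_n$ splits
into a bounded number of intervals, on each of which the block depends only
on $i$. Number them from left to right. The \emph{letter} of a block is the
pair formed by $i$ and the number of the interval that contains $\delta$. The
run is thus coded by an infinite word $u^{(n)}$ over an alphabet of bounded
size.

We pass to a subsequence of indices $n$. If the $a_n$ are unbounded, we
arrange that $\vartheta_n\to\vartheta=0$. If they are bounded, we arrange
that $\vartheta_n\to\vartheta$ and $N_{n-1}/N_n\to\varphi$, and then both
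limits are irrational. We also arrange that the alphabet, and the type (short
or long) and final index $i'$ of each letter, do not depend on $n$, and that
$u^{(n)}$ converges letter by letter to a word $u=u_0u_1\cdots$.

Put $(M,N)=(M_n,N_n)$ for short blocks and
$(M,N)=(M_n+M_{n-1},N_n+N_{n-1})$ for long blocks. The change in $\rho$ shows
that in a block from index $i$ to index $i'$ the second clock ticks
$M+\rho_i-\rho_{i'}$ times, and the first ticks $N-M-\rho_i+\rho_{i'}$ times.
In particular, every block multiplies both coordinates of the weight by at
most $e^{-cN_n}$, for a fixed $c>0$ and large $n$.

Let $p_j^{(n)}$ be the payoff pair of the suffix of the play that starts with
block $j$. Steps 2 and 3 prove the following claim.
\begin{quote}
$(*)$ There are four fixed positions $j$ with the same letter $u_j$ such
that, along a subsequence, the differences between the four pairs
$p_j^{(n)}$ are negligible.
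\end{quote}

\noindent\emph{Step 2: the case $\vartheta=0$.}
The word $u$ contains at most one long letter. Along short blocks $\delta$
moves monotonically, so the interval number in $u$ is eventually constant.
From then on each letter determines the next, so $u$ is ultimately periodic.
Take four positions at which $u$ has the same suffix. For every $\ell$ and
all large $n$, the four suffixes of the play agree on their first $\ell$
blocks. This gives~$(*)$.

\smallskip\noindent\emph{Step 3: the case of irrational $\vartheta$.}
Let $X^{(n)}$ be the pair of values of $\alpha^{N-M}$ for short and long
blocks, let $Y^{(n)}$ be the pair of values of $\beta^M$, and put
$Z^{(n)}=(X^{(n)},Y^{(n)})$. No nonzero polynomial vanishes at $Z^{(n)}$ for
infinitely many $n$. Otherwise, by Theorem~\ref{thm:unit} applied to a
minimal vanishing subsum, some Laurent monomial $Z^m$ with $m\ne0$ would take
the same value infinitely often. Its exponents of $\alpha$ and $\beta$ would
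then be constant. But these exponents, divided by $N_n$, tend to
$(1-\tau)(m_1+m_2(1+\varphi))$ and $\tau(m_3+m_4(1+\varphi))$, which are not
both zero.

Let $m(j)\in\Z^2$ count the short and the long letters in
$u_0\cdots u_{j-1}$. For each letter $a$ put
\[
F_a(X)=\sum_{j:\,u_j=a}X^{m(j)} .
\]
These series satisfy the hypothesis of Lemma~\ref{lem:reg}. For fixed $j$ and
large $n$, the tick counts show that block $j$ starts with weight
$(\bar x_i\,(X^{(n)})^{m(j)},\ \bar y_i\,(Y^{(n)})^{m(j)})$, where
$\bar x_i,\bar y_i$ are positive rationals that depend only on its initial
index $i$. If the letter $a$ has initial index $i$ and block $\gamma$, let
$A^{(n)}_a$ and $B^{(n)}_a$ be the two coordinates of $f_\gamma(0)$,
multiplied by $\bar x_i$ and $\bar y_i$ respectively. They are bounded and
moderate. Since $u^{(n)}\to u$, the sequence
\begin{equation}\label{eq:rel}
V_s(w)-\sum_aA^{(n)}_aF_a(X^{(n)})-\sum_aB^{(n)}_aF_a(Y^{(n)})
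\end{equation}
is negligible.

Choose a maximal set $I$ of letters such that $1$ and the $F_b$, $b\in I$,
are linearly independent over $\Q(X)$. For each $a\notin I$ there is a vector
$g^a=(g^a_b)_b$ of polynomials, supported on $I\cup\{a\}$, such that
$g^a_a\ne0$ and $\sum_bg^a_bF_b$ is a polynomial.

The series $1$, $F_b(X)$, $F_b(Y)$, for $b\in I$, are linearly independent
over $\Q(Z)$. Indeed, in a relation with polynomial coefficients, the part
that involves the $F_b(X)$ has bounded degree in $X$, because the rest has.
So that part is a polynomial. Comparing coefficients of monomials in $Y$
shows that the coefficients of the $F_b(X)$ vanish. The same holds for the
$F_b(Y)$.

Rewrite~\eqref{eq:rel} in terms of these independent series. The coefficients
are moderate, so by Lemmas~\ref{lem:aux} and~\ref{lem:reg} they all vanish
for infinitely many $n$. For these $n$,
\begin{equation}\label{eq:comb}
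A^{(n)}=\sum_{a\notin I}\frac{A^{(n)}_a}{g^a_a(X^{(n)})}\;g^a(X^{(n)}),
\end{equation}
and likewise for $B^{(n)}$ with $Y^{(n)}$.

Let $h$ bound the degrees of the entries of the $g^a$. For $g=g^a$ put
\[
\Sigma_j(g)=\sum_{l\ge j}X^{m(l)-m(j)}g_{u_l}.
\]
The sum $\sum_{l\ge0}X^{m(l)}g_{u_l}$ is a polynomial, and $X^{m(l)}$ has
degree $l$. So for large $j$ the terms with $l\ge j$ cancel exactly the part
of degree at least $j$ of the terms with $j-h\le l<j$. Hence $\Sigma_j(g)$
depends only on $u_{j-h}\cdots u_{j-1}$.

Take four large positions $j$ with the same word $u_{j-h}\cdots u_j$.
By~\eqref{eq:comb}, the number
$\sum_{l\ge j}(X^{(n)})^{m(l)-m(j)}A^{(n)}_{u_l}$ is the same for all four.
Up to a negligible error it is $\bar x_i$ times the first coordinate of
$p_j^{(n)}$. The second coordinate is treated in the same way. This
gives~$(*)$.

\smallskip\noindent\emph{Step 4: convexity.}
The four blocks of~$(*)$ start in the same state $s'$, with pairwise
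non-proportional weights $w_j^{(n)}$, and
$V_{s'}(w_j^{(n)})=w_j^{(n)}\cdot p^{(n)}_j$. Consider the $4\times3$ matrix
with rows $(w_j^{(n)},V_{s'}(w_j^{(n)}))$. By~$(*)$ its $3\times3$ minors are
negligible. They are also moderate, since $V_{s'}(w_j^{(n)})$ is $V_s(w)$
minus the weighted reward of the first $O(N_n)$ steps. So they all vanish for
some $n$, and $V_{s'}$ agrees with a linear function at the four weights. By
convexity it is linear on the cone that they span. Applied to the two middle
weights, Lemma~\ref{lem:fold}(b) contradicts Lemma~\ref{lem:struct}(ii).
\end{proof}

\head{The dichotomy.}
We now return to arbitrary $\alpha$ and $\beta$.

\begin{lemma}\label{lem:all}
If $\val(s_0)$ is algebraic, then every tight run from $(s_0,(1,1))$ has a
fold.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:fold} we may assume that $\alpha$ and $\beta$ are
independent and that the run stays in $|\rho|\le R$ for some $R$. It then
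lies in $\Bd$, and its phase is in $\theta+J$ at infinitely many times $t$.
At each such time take the walk $\gamma$ of Lemma~\ref{lem:struct}(i). By
tightness its endpoint has an algebraic value, and its weight is rational. By
Lemma~\ref{lem:trans} the endpoint must be terminal. Thus
$V_{s_t}(w_t)=w_t\cdot p$ for a point $p=f_\gamma(c^i_{s'})\in K_{s_t}$,
where $\gamma$ has at most $L$ steps. There are finitely many such points, so
four of these times share the state $s$ and the point $p$. Their weights are
pairwise non-proportional, and $V_s$ is linear on the cone that they span.
Lemma~\ref{lem:fold}(b) gives a fold.
\end{proof}

A \emph{pumped payoff} is the limit, as $n\to\infty$, of the payoffs of plays
$\gamma_0\gamma^n\pi$ from $s_0$, where $\gamma$ is a cycle and $\pi$ is
ultimately periodic. It is a rational number, computable from $\gamma_0$,
$\gamma$ and $\pi$, and it is at most $\val(s_0)$.

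\begin{theorem}\label{thm:dich}
In a graph with two time scales, $\val(s_0)$ is either transcendental or a
pumped payoff. In particular it is either transcendental or rational.
\end{theorem}
\begin{proof}
If the value is algebraic, take a tight run and a fold on it, with state $s$,
cycle $\gamma$ and point $p$. Let $\gamma_0$ be the walk before the cycle, so
that $\val(s_0)=(1,1)\cdot f_{\gamma_0}(p)$. It suffices to find an
ultimately periodic $\pi$ with $f_\gamma^n(P(\pi))\to p$. If both clocks tick
on $\gamma$, take $\pi=\gamma^\omega$. If clock $i$ does not, then $f_\gamma$
fixes coordinate $i$ and contracts the other. In that case $w^\circ$ is a
positive multiple of $e_i$, so $p_i=V_s(e_i)$, and we take for $\pi$ the
optimal play for clock $i$ given by Theorem~\ref{thm:one}.
\end{proof}

\begin{corollary}[Failure of the ordered field property]\label{cor:ex}
There is a graph with four states and two time scales, with discount factors
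$1/2$ and $1/3$, whose value is transcendental and in which no ultimately
periodic play is optimal.
\end{corollary}
\begin{proof}
No clock ticks at $s_0$, and there are two cycles $A=s_0aa'$ and $B=s_0b$.
Let $S_1=\{a,a',b\}$ with rewards $\frac12,\frac12,0$, and let $S_2=\{a,b\}$
with rewards $0,\frac23$. Then $A^\omega$ is the only play that maximizes
$P_1$, with payoff pair $(1,0)$, and $B^\omega$ is the only play that
maximizes $P_2$, with pair $(0,1)$. Neither is optimal for any positive
weight, because
\[
P(A^nB^\omega)=(1-4^{-n},3^{-n}),\qquad P(B^nA^\omega)=(2^{-n},1-3^{-n}).
\]
Suppose that $\gamma_0\gamma^\omega$ is optimal, where $\gamma$ is a cycle at
$s_0$. Then $\gamma^\omega$ is optimal for all the weights
$D_\gamma^nD_{\gamma_0}(1,1)$, whose directions tend to an axis. So
$\gamma^\omega$ is $A^\omega$ or $B^\omega$, a contradiction. Both clocks
tick on every cycle, so every pumped payoff is the payoff of an ultimately
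periodic play. By Theorem~\ref{thm:dich} the value is transcendental.
\end{proof}

\section{Decidability and Undecidability}

\noindent{\bf Algorithm for two time scales.}
Pumped payoffs are lower bounds on the value. We now construct upper bounds.
Put $\bar V_s(x,y)=xV_s(e_1)+yV_s(e_2)$, which is computable by
Theorem~\ref{thm:one}. Playing optimally for one clock shows that
\begin{equation}\label{eq:err}
0\le\bar V_s(x,y)-V_s(x,y)\le C\min(x,y)
\end{equation}
for a computable constant $C$. After $n$ steps from the weight $(1,1)$ we
have $\min(x,y)\le\max(\alpha,\beta)^{n/2}$.

An \emph{unfolding} is a finite tree of configurations with root
$(s_0,(1,1))$, in which every internal vertex has all its successors as
children. In addition, a leaf may be \emph{linked} to a proper ancestor with
the same state. For each vertex, with configuration $(s,w)$, we take an
unknown $U$ and the equation
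\[
U=\begin{cases}
w\cdot f_s(0)+\max_{\text{children}}U(\text{child}) & \text{at an internal vertex;}\\
\bar V_s(w) & \text{at an unlinked leaf;}\\
\lambda\,U(\text{ancestor})+\bar V_s(w^\circ) & \text{at a linked leaf,}
\end{cases}
\]
where $\lambda$ and $w^\circ$ are as in~\eqref{eq:split}. The right-hand
sides define a monotone map. Every cycle of dependencies passes through a
factor $\lambda<1$, so some iterate of this map is a contraction. Hence the
system has a unique solution. It is rational, and can be found by trying all
choices of children. The numbers $V_s(w)$ satisfy the system with $\le$ in
place of $=$, so $\val(s_0)\le U(\text{root})$.

\begin{theorem}\label{thm:dec}
The value problem is decidable for graphs with two time scales.
\end{theorem}
\begin{proof}
We first show that if $\val(s_0)$ is rational, then some unfolding has
$U(\text{root})=\val(s_0)$. Take the tree of tight walks from the root. Cut
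each branch when it first completes a fold, and link the leaf accordingly. By
Lemma~\ref{lem:all} and K\"onig's lemma this tree is finite. Now add the
non-tight children of its internal vertices, and below each of them a
complete tree with unlinked leaves. By~\eqref{eq:err} we can make these trees
so deep that the number $U$ at each non-tight child is smaller than the true
value of a tight sibling. The true values on the tight part then satisfy the
equations, since equality holds at folds. By uniqueness,
$U(\text{root})=\val(s_0)$.

The algorithm runs two searches in parallel. The first approximates
$\val(s_0)$ by complete unfoldings without links, with the error bound given
by~\eqref{eq:err}. It stops when it has separated the value from $q$. The
second looks for a pumped payoff equal to $q$ together with an unfolding with
$U(\text{root})=q$, and then reports equality. The first search stops if
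$\val(s_0)\ne q$. The second stops if $\val(s_0)=q$, by
Theorem~\ref{thm:dich} and the previous paragraph.
\end{proof}

\head{Discounted-sum automata.}
In a deterministic discounted-sum automaton with multiple discount
factors~\cite{BH23}, each transition has a rational weight and a rational
factor in $(0,1)$. The value of an infinite word is the sum of the weights on
its run, each multiplied by the factors of all earlier transitions.

\begin{corollary}
Let $\mathcal A$ and $\mathcal A'$ be such automata. Suppose that the factors
of $\mathcal A$ are positive integer powers of one rational, and that those
of $\mathcal A'$ are positive integer powers of another. Then it is decidable
whether $\mathcal A(u)\le\mathcal A'(u)$ for all infinite words $u$, and
likewise for $<$.
\end{corollary}
\begin{proof}
In the product automaton, replace each transition by a chain of states on
which each clock ticks the required number of times. The first tick of each
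clock carries the weight, negated for $\mathcal A'$. The value of this graph
is attained, and it equals $\max_u(\mathcal A(u)-\mathcal A'(u))$.
\end{proof}

\head{More time scales.}
With more clocks, the distance between two of them can store an integer while
others check a computation. The check is a squared difference, a device also
used for probabilistic automata in~\cite{DJL18}.

\begin{theorem}\label{thm:undec}
(a) For every fixed rational $\beta\in(0,1)$ and every fixed $\bowtie$, the
value problem is undecidable for graphs with four time scales that all have
discount factor $\beta$. This holds even if all rewards are positive and
every clock ticks on every cycle.

(b) For graphs with three time scales, all with discount factor $1/2$, it is
undecidable whether the value is rational.
\end{theorem}
\begin{proof}
(a) Encode the counters of a two-counter machine~\cite{Min67} as
$n=2^{c_1}3^{c_2}$, with $n=1$ initially. In each step, the control state and
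$n\bmod 6$ determine the next control state and a factor
$\kappa\in\{1,2,3,\frac12,\frac13\}$ by which $n$ is multiplied.

Put $b=\beta^6$ and call the clocks $A,B,C,D$. The weight of a clock is
$\beta$ raised to its number of ticks so far. We represent $n$ by weights of
the form $(x,x,xb^n,xb^{2n})$, and an initial chain of states sets this up
for $n=1$. One step of the machine is simulated by the following round, in
which all rewards not mentioned are $0$.
\begin{enumerate}
\item All clocks tick once, and $D$ has reward $-\beta$.
\item The player chooses a residue modulo $6$, which determines $\kappa$ and
the next control state. She then repeats a loop $m\ge1$ times, and the graph
lets her leave only if $m$ has the chosen residue. In one repetition the
clocks $A,B,C,D$ tick $12$, $6(2+\kappa)$, $6$ and $12\kappa$ times.
\item All clocks tick once, $A$ has reward $-1$, and $C$ has reward $2$.
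\item All clocks tick $L$ times, and $B$ and $C$ exchange roles.
\end{enumerate}
Here $L$ is chosen so that $8\beta^{L+1}/(1-\beta)<(1-b)^2$. The halting
state leads to an absorbing state where all clocks tick and $A$ has reward
$\sigma\in\{-1,0,1\}$.

After the loop the weights are
$\beta x\,(b^{2m},b^{(2+\kappa)m},b^{n+m},b^{2n+2\kappa m})$. So the round
earns
\[
-\beta x\,(b^m-b^n)^2 .
\]
If $m=n$, then it earns $0$, the residue is correct, and the new weights
represent $\kappa n$. Call the play \emph{honest} if $m=n$ in every round.
Consider the first round in which a play is not honest. If it stays in the
loop forever, it earns $-\beta xb^{2n}<0$. Otherwise put $k=\min(m,n)$. The
round loses at least $\beta xb^{2k}(1-b)^2$. Afterwards all four weights are
at most $\beta^{L+2}xb^{2k}$, so the rest of the play earns at most
$8\beta^{L+2}xb^{2k}/(1-\beta)$, which is less than the loss. Thus every
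dishonest play has negative payoff.

The honest play has payoff $0$ if the machine does not halt, and a payoff
with the sign of $\sigma$ if it does. Every clock ticks on every cycle, so
the value is attained. Hence the value is $0$ if the machine does not halt,
and has the sign of $\sigma$ if it does. Taking $\sigma=\pm1$ covers all five
relations. Finally, every clock ticks infinitely often on every play, so
adding $2$ to all rewards makes them positive and adds $8/(1-\beta)$ to every
payoff.

(b) Take $\beta=1/2$ and $\sigma=0$, and delete clock $D$. A round that
starts from a representation of $n$ now earns an additional $\beta xb^{2n}$,
whatever $m$ is. By the same estimate the honest play is optimal. Its payoff
is a sum $\sum_j2^{-t_j}$ over its rounds, with
$t_j-t_{j-1}=L+2+12n_j$, where $n_j$ is the integer represented in round $j$.
Halting remains undecidable for machines whose counters are unbounded when
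they do not halt, since the simulated program can count its steps. For these
machines the binary expansion of the value is finite if the machine halts,
and is not ultimately periodic otherwise.
\end{proof}

\section{Conclusion}

When rewards are discounted on two time scales whose speeds the player
controls, memoryless optimality and the ordered field property are lost, even
on graphs. We have shown that the value problem on graphs remains decidable,
because the value is transcendental unless it has a finite certificate. With
four time scales the problem is undecidable.

Our proof gives no bound on the size of the certificate, and so no complexity
bound. It also leaves open the value problem for three time scales, and the
comparison of two deterministic automata with arbitrary multiple discount
factors. The decidability proof uses convexity and the absence of random
branching, and it does not cover games with a second player or with
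probabilistic states.

\end{document}
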